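# A Sharp Threshold for Superlinear Descent with gH-Derivatives in Multiobjective Interval Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how fast a method can approach the Pareto critical set of a strongly convex *multiobjective interval optimization problem* (MIOP) if it uses values, gH-gradients and gH-Hessians and never increases an objective. The answer depends on a bound $\kappa$ for the ratio of the upper to the lower curvature of the gH-Hessians. For $\kappa>2$, we give a quadratic problem on which no method that uses only the data at its current iterate has a linear factor below $1-2/\kappa$. In one variable, the bound also holds for methods that remember all their iterates, if the problem class allows the boundary functions to interchange their second derivatives. In three variables, even an ideal line search cannot restore a one-step superlinear estimate. Conversely, for Lipschitz gH-Hessians, we construct a Newton-type descent method that converges quadratically from every initial point when $\kappa\le2$. When $\kappa>2$, it attains the factor $1-2/\kappa$ at regular limit points. Its direction solves a fixed point problem, whose arithmetic cost we do not bound.

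## 1 Introduction

When the data of a multiobjective problem are known only within bounds, each objective becomes an *interval-valued mapping* (IVM). A descent method for such a problem must improve both ends of every objective interval at once.

Generalized Hukuhara (gH) derivatives describe an IVM by one interval for each partial derivative. They do not record which end of that interval belongs to which boundary function. A method that sees a small slope therefore cannot tell whether it is paired with the small or the large curvature. Fast convergence may require the long step suited to the first case, while descent requires a step that is safe in the second.

We determine when these two requirements are compatible, after reviewing the related work.

### 1.1 Literature Survey

Fliege and Svaiter [2] studied steepest descent for real-valued multiobjective problems. Fliege et al. [3] proposed a Newton method that converges quadratically for strongly convex objectives with Lipschitz Hessians, and Wang et al. [4] refined its analysis.

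For MIOPs, Upadhyay et al. [5] applied the Newton method to the sums of the boundary functions. Mondal and Ghosh [6] worked directly with gH-gradients. Conjugate gradient methods [7, 8] and a proximal gradient method [9] followed, with global convergence results and, in [9], a nonconvex rate. The closest work is that of Mondal, Ghosh and Kim [1]. They minimize the largest upper boundary of the quadratic interval models and show that accumulation points are Pareto critical. In their Section 7, they leave the rate open and express the hope that it is superlinear or quadratic. We know of no published lower bound on the rate of such methods.

We borrow several ideas. Arguing with indistinguishable problems is standard in oracle complexity [10], and one-point iterations are studied in [11]. The minimizing step of a quadratic majorant can be doubled without losing descent. This observation of de Leeuw and Heiser [12] (see also [13]) underlies the number 2 in our results. Our direction is modelled on Rohn's inner solutions of interval linear systems [14]. Conflicts between descent and fast local convergence are familiar from the Maratos effect [15].

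### 1.2 Motivation and Work Done

The last steps in [1, Table 1] shrink by a nearly constant factor of about $0.38$, which suggests linear convergence. We ask whether a better use of the same information can do more. Let $\kappa$ be as in Definition 2.1. Our contributions are the following.

1. For every $\kappa>1$, the method of [1] has the exact factor $1-1/\kappa$ on a quadratic problem (Proposition 3.1).
2. For $\kappa>2$, no one-point descent method has a factor below $1-2/\kappa$ on that problem. For one variable and the full class of Definition 2.1, memory does not help (Theorem 3.1).
3. For $\kappa>2$ and three variables, no direction computed from the current data gives a one-step superlinear estimate, whatever monotone line search is used (Theorem 3.2).
4. For any numbers of variables and objectives, a one-point descent method converges quadratically if $\kappa\le2$. If $\kappa>2$, it has factor at most $1-2/\kappa$ at regular limit points (Theorem 5.1). It needs an upper bound on the Lipschitz constant of the gH-Hessians.

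### 1.3 Delineation

Section 2 fixes the problem class. Section 3 proves the lower bounds. Section 4 constructs the matching method, and Section 5 analyzes it. Section 6 gives examples, and Section 7 lists what remains open.

## 2 Preliminaries

Absolute values, positive parts $(\cdot)_+$ and inequalities of vectors and matrices are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The unit simplex of $\mathbb R^m$ is $\Delta$, and $p_\lambda:=\sum_i\lambda_ip_i$ for any family $(p_i)$ and $\lambda\in\Delta$.

### 2.1 Interval Analysis

Write $\langle c,r\rangle:=[c-r,c+r]$ for $r\ge0$. The relation $S\preceq T$ means that each endpoint of $S$ is at most the corresponding endpoint of $T$. Thus
$$\langle c,r\rangle\preceq\langle c',r'\rangle\iff c-c'+|r-r'|\le0 .$$
The gH-difference of these intervals is $\langle c-c',|r-r'|\rangle$. Hence the gH-partial derivatives of an IVM $H=\langle c,r\rangle$ are
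$$D_jH(x)=\Big\langle \partial_jc(x),\ \lim_{p\to0}\frac{|r(x+pe_j)-r(x)|}{|p|}\Big\rangle .$$
We write the gH-gradient $(D_jH)_j$ as $\langle a,b\rangle$ and the gH-Hessian $(D_lD_jH)_{j,l}$ as $\langle C,R\rangle$.

If the boundary functions $c\pm r$ are $C^2$, then $b=|\nabla r|$ and $R=|\nabla^2r|$. These are the min–max formulas of [1]. The gH-Hessian can also exist where the boundary functions interchange their second derivatives, as at the switching points of [16]. Among our lower bounds, only Theorem 3.1(i) uses this possibility.

**Lemma 2.1.** *Let $h:\mathbb R^n\to\mathbb R$. Suppose that the limits $\beta_j(x):=\lim_{p\to0}|h(x+pe_j)-h(x)|/|p|$ exist everywhere and are continuous. Then*
$$|h(x+u)-h(x)|\le\int_0^1\beta(x+\sigma u)^\top|u|\,d\sigma .$$

*Proof.* On a segment parallel to $e_j$, the function $h$ is continuous, and its Dini derivatives are bounded in modulus by the maximum of $\beta_j$. Its increment is therefore bounded in modulus by that maximum times the length. Sum these bounds along staircases that approximate $[x,x+u]$, and let the mesh tend to zero. ∎

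### 2.2 Multiobjective Interval Optimization Problem

We study
$$\min_{x\in\mathbb R^n}\ (G_1(x),\dots,G_m(x))^\top,\qquad G_i=[\underline G_i,\overline G_i]=\langle c_i,r_i\rangle .$$
Let $\langle a_i,b_i\rangle$ and $\langle C_i,R_i\rangle$ be the gH-gradient and gH-Hessian of $G_i$. They are evaluated at $x$ unless another argument is shown. Put
$$\ell^i_x(v):=a_i^\top v+b_i^\top|v|,$$
$$\underline q^i_x(v):=v^\top C_iv-|v|^\top R_i|v|,\qquad \overline q^i_x(v):=v^\top C_iv+|v|^\top R_i|v| .$$
Then $v^\top\odot\nabla^2_{gH}G_i(x)\odot v=[\underline q^i_x(v),\overline q^i_x(v)]$. The Newton direction of [1] minimizes $\max_i\overline g^i_x$, where $\overline g^i_x:=\ell^i_x+\frac12\overline q^i_x$. The minimum value is denoted by $\xi(x)$.

**Definition 2.1.** Let $\kappa\ge1$, $\mu>0$ and $L\ge0$. The class $\mathcal F(\kappa,\mu,L)$ consists of the problems with the following properties.

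- **(A1)** The gH-Hessians exist on $\mathbb R^n$, and $C_i$, $R_i$ are symmetric and $L$-Lipschitz.
- **(A2)** For all $i,x,v$, we have $\underline q^i_x(v)\ge\mu\|v\|^2$ and $\overline q^i_x(v)\le\kappa\,\underline q^i_x(v)$.

The class $\mathcal Q(\kappa)$ consists of the members of $\mathcal F(\kappa,1,0)$ with quadratic boundary functions. We set
$$\theta:=\max\{0,\,1-2/\kappa\}.$$

The number $\kappa$ measures the width of the gH-Hessians and is not a condition number. Real-valued strongly convex problems have $\kappa=1$.

**Definition 2.2.** A point $x$ is *Pareto critical* if no $v$ satisfies $\ell^i_x(v)<0$ for all $i$. The set of these points is $P$.

This is the condition $\xi(x)=0$ on which the method of [1] is based. It reads "$\prec\mathbf 0$" as negativity of both endpoints.

Let $s(x)$ be the distance from $0$ to the convex hull of the boxes $\langle a_i,b_i\rangle$. This hull is the union of the boxes $\langle a_\lambda,b_\lambda\rangle$, $\lambda\in\Delta$, and its support function is $\max_i\ell^i_x$. Hence
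$$s(x)=\max_{\|y\|\le1}\big(-\max_i\ell^i_x(y)\big).\tag{1}$$
So $x\in P$ if and only if $s(x)=0$, that is, if and only if $|a_\lambda|\le b_\lambda$ for some $\lambda\in\Delta$. We call such a $\lambda$ a *multiplier*.

**Definition 2.3.** A point $x^\star\in P$ is *regular* if it has a unique multiplier $\lambda^\star$, and all entries of $b_i(x^\star)$ are positive whenever $\lambda^\star_i>0$.

**Lemma 2.2.** *Let $G\in\mathcal F(\kappa,\mu,L)$. For all $i,x,u$:*

- *(a) $\|a_i(x+u)-a_i-C_iu\|\le\frac L2\|u\|^2$.*
- *(b) $|b_i(x+u)-b_i|\le R_i|u|+\zeta_i$ for some $\zeta_i\ge0$ with $\|\zeta_i\|\le\frac L2\|u\|^2$.*
- *(c) $h(x+u)-h(x)\le\overline g^i_x(u)+\frac L3\|u\|^3$ for $h\in\{\underline G_i,\overline G_i\}$.*

*Proof.* The map $a_i=\nabla c_i$ has the Lipschitz Jacobian $C_i$, which gives (a). Lemma 2.1, applied to each entry of $b_i$, gives
$$|b_i(x+u)-b_i|\le\int_0^1R_i(x+\sigma u)|u|\,d\sigma .\tag{2}$$
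This proves (b) and the continuity of $b_i$. Lemma 2.1 now applies to $r_i$ and yields
$$|r_i(x+u)-r_i(x)|\le b_i^\top|u|+\tfrac12|u|^\top R_i|u|+\tfrac L6\|u\|^3 .$$
Adding the Taylor bound for $c_i$ proves (c). ∎

**Lemma 2.3.** *Let $G\in\mathcal F(\kappa,\mu,L)$. Then $P$ is nonempty and closed, and $\mu\operatorname{dist}(x,P)\le s(x)$ for all $x$. On each bounded set, $s(x)\le\Lambda\operatorname{dist}(x,P)$ for some constant $\Lambda$.*

*Proof.* Choose $\lambda\in\Delta$ and a diagonal matrix $\Theta$ with entries in $[-1,1]$ such that $F(y):=a_\lambda(y)+\Theta b_\lambda(y)$ satisfies $\|F(x)\|=s(x)$. By (2),
$$u^\top\big(F(y+u)-F(y)\big)\ge\sum_i\lambda_i\int_0^1\underline q^i_{y+\sigma u}(u)\,d\sigma\ge\mu\|u\|^2 .$$
A continuous strongly monotone map from $\mathbb R^n$ to itself is onto [17, Section 6.4]. So $F$ has a zero $y$. Then $y\in P$ and $\mu\|x-y\|\le s(x)$. By (1) and Lemma 2.2, $s$ is Lipschitz on bounded sets. Its zero set is $P$, and the other claims follow. ∎

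## 3 Lower Bounds

The *data* of $G$ at $x$ are the values, gH-gradients and gH-Hessians of all objectives at $x$. We first treat methods that evaluate $G$ only at their iterates, and then allow a line search.

### 3.1 Descent Methods

**Definition 3.1.** Fix $n$ and $m$. A *descent method* for a class of problems is a deterministic rule that computes $x^{k+1}$ from $x^0,\dots,x^k$ and the data at these points. For every problem in the class and every $x^0$, it must satisfy
$$G_i(x^{k+1})\preceq G_i(x^k)\quad\text{for all }i\text{ and }k.$$
A method that stops is regarded as repeating its last point. The method is *one-point* if $x^{k+1}$ is a fixed function of $x^k$ and the data at $x^k$.

Let $\kappa>1$ and $\mathbf 1:=(1,\dots,1)^\top$. Consider
$$G_1(x):=\Big[\tfrac12\|x\|^2,\ K+\tfrac\kappa2\|x+\mathbf 1\|^2\Big],\qquad G_i(x):=G_1(x+e_1)\quad(i\ge2).\tag{3}$$
Here $K$ is chosen so large that $r_1(x)\ge(\kappa-1)(\|x\|+1)$ everywhere. We have $C_i=\frac{\kappa+1}2I$ and $R_i=\frac{\kappa-1}2I$, so the problem belongs to $\mathcal Q(\kappa)$. Define the open set
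$$\Omega:=\Big\{x:\ x_1>0,\ \ x_1+\sum_{j\ge2}\big|x_j+\tfrac12\big|<\tfrac14\Big\}.$$

On the closure of $\Omega$, we have $D_jG_1(x)=[x_j,\kappa(x_j+1)]$. The direction $-e_1$ shows that no point of $\mathbb R^n$ with $x_1>0$ is Pareto critical. A point of the closure of $\Omega$ with $x_1=0$ is Pareto critical. It is also regular: there $D_1G_1=[0,\kappa]$ and $D_1G_i=[1,2\kappa]$ for $i\ge2$, so its only multiplier is $(1,0,\dots,0)$. In particular,
$$\operatorname{dist}(x,P)=x_1\quad\text{for }x\in\Omega .$$

**Proposition 3.1.** *Let $\kappa>1$ and $x^0\in\Omega$. On problem (3), every step of the Newton method of [1] satisfies*
$$\operatorname{dist}(x^{k+1},P)=(1-1/\kappa)\operatorname{dist}(x^k,P).$$

*Proof.* For $x\in\Omega$, we have $\overline g^1_x(v)\ge x_1v_1+\frac\kappa2\|v\|^2$. Equality holds at $v=-(x_1/\kappa)e_1$, the unique minimizer of the right side. At this $v$, the other models are smaller than $\overline g^1_x(v)$. So $v$ is the Newton direction. By Lemma 2.2(c), each boundary function changes by at most $\xi(x)<0$, so the unit step passes the Armijo test. Finally, $x+v\in\Omega$. ∎

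**Theorem 3.1.** *Let $\kappa>2$, $m\ge1$ and $x^0\in\Omega$. Apply to problem (3) either*

- *(i) a descent method for $\mathcal F(\kappa,1,0)$, with $n=1$; or*
- *(ii) a one-point descent method for $\mathcal Q(\kappa)$, with $n$ arbitrary.*

*Then all iterates lie in $\Omega$, and*
$$\operatorname{dist}(x^{k+1},P)\ge(1-2/\kappa)\operatorname{dist}(x^k,P)\quad\text{for every }k.$$

*Proof.* Suppose inductively that $x^0,\dots,x^k$ lie in $\Omega$ and have nonincreasing first coordinates. Write $x:=x^k$ and $u:=x^{k+1}-x$. It suffices to prove
$$x_1u_1+\tfrac\kappa2u_1^2+\tfrac14\sum_{j\ge2}|u_j|\le0.\tag{4}$$
Indeed, (4) gives $-2x_1/\kappa\le u_1\le0$ and $\sum_{j\ge2}|u_j|\le4x_1|u_1|\le|u_1|$. Hence $x+u\in\Omega$ and $x_1+u_1\ge\theta x_1$.

In each case we modify $G_1$ in a way that the method cannot detect. The other objectives are kept.

**Case (i).** Descent of $\underline G_1$ gives $-2x\le u\le0$. Let $\chi$ be the $C^1$ function that vanishes on $[x,\infty)$, equals $\frac{\kappa-1}2(y-x)^2$ on $[x-1,x]$, and is affine on $(-\infty,x-1]$. Then $0\le\chi(y)\le(\kappa-1)(|y|+1)$. So $\tilde r:=r_1-\chi$ is nonnegative, and $\tilde G_1:=\langle c_1,\tilde r\rangle$ is an IVM.

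The function $|\tilde r'|$ is continuous and piecewise affine, with slopes $\pm\frac{\kappa-1}2$. Hence the gH-Hessian of $\tilde G_1$ equals $[1,\kappa]$ everywhere, including at the breakpoints. The modified problem therefore belongs to $\mathcal F(\kappa,1,0)$.

Its data agree with those of (3) on $[x,\infty)$, which contains $x^0,\dots,x^k$. So the method takes the same step $u$ on it. The lower boundary function $\underline G_1+\chi$ changes by $xu+\frac\kappa2u^2$, and descent gives (4).

**Case (ii).** Choose a diagonal matrix $D$ with diagonal entries $\pm1$ such that $\nabla r_1(x)^\top Du=|\nabla r_1(x)|^\top|u|$. Replace $r_1$ by its reflection
$$\tilde r(y):=r_1\big(x+D(y-x)\big).$$
Both functions have the Hessian $\frac{\kappa-1}2I$. The modified problem lies in $\mathcal Q(\kappa)$ and has the same data at $x$. Started at $x$, the method takes the step $u$ on it. The upper boundary function $c_1+\tilde r$ changes by exactly $\overline g^1_x(u)$. Therefore
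$$0\ge\overline g^1_x(u)=\sum_j\max\{x_ju_j,\ \kappa(x_j+1)u_j\}+\tfrac\kappa2\|u\|^2 .$$
Since $-\frac34<x_j<-\frac14$ for $j\ge2$, this implies (4). ∎

**Remark 3.1.** The reflection also shows that Pareto criticality cannot be improved to Pareto optimality. Problem I-BK1 of [1], multiplied by 5, lies in $\mathcal Q(5)$, and its radii have nonnegative diagonal Hessians. Reflecting each radius shows that a one-point descent method for $\mathcal Q(5)$ must satisfy $\overline g^i_x(u)\le0$ for all $i$. It therefore cannot leave a Pareto critical point. The point $(3.5,1.5)$ is Pareto critical with multiplier $(\frac12,\frac12)$, but all four boundary functions are strictly smaller at $(2.4,2.4)$. In particular, the conclusion of [1, Proposition 2.1] fails for this problem.

### 3.2 Methods with a Line Search

We now let the step length be chosen with full knowledge of the problem. Only the direction must come from the data.

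**Theorem 3.2.** *Let $\kappa>2$, $n=3$ and $m=1$. There are constants $\mu,L,\gamma>0$, a vector $z$, and four problems $G^\omega\in\mathcal F(\kappa,\mu,L)$ with $C^\infty$ boundary functions and Pareto critical sets $P^\omega\ni0$, such that the following holds for all sufficiently small $\tau>0$.*

- *(a) The four problems have the same data at $\tau z$, and $\tau z$ lies in no $P^\omega$.*
- *(b) For every $d\in\mathbb R^3$, there is an $\omega$ such that, for all $t\in\mathbb R$,*
$$G^\omega(\tau z+td)\preceq G^\omega(\tau z)\ \Longrightarrow\ \operatorname{dist}(\tau z+td,P^\omega)\ge\gamma\operatorname{dist}(\tau z,P^\omega).$$

*Proof.* Choose $\rho>\frac13$ and $\delta\in(0,\frac12]$ with
$$\frac{\rho+\delta}{1-\delta}\le\frac{\kappa-1}{\kappa+1}.$$
This is possible because $\kappa>2$. Put $\varepsilon:=\sqrt{3\rho-1}$ and $z:=(0,\varepsilon,1/\delta)^\top$.

Let $\psi''$ be a smooth, even, compactly supported function with values in $[-1,1]$, equal to $1$ on $[-1,1]$, and with integral zero. Normalize by $\psi(0)=\psi'(0)=0$. Then $\psi$ is bounded and equals $y^2/2$ on $[-1,1]$. For large $N$, the function $\varphi(y):=N\psi'(y/N)$ is bounded, equals $y$ on $[-1,1]$, and satisfies $|\varphi''|\le\delta$.

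For $\omega\in\{\pm1\}^2$, define $G^\omega:=\langle c,r^\omega\rangle$ by
$$c(x):=x_1+\tfrac12\|x\|^2+\delta x_1x_3,\qquad r^\omega(x):=K+\omega_1\varphi(x_1)+\omega_2\rho\,\psi(x_1)+\varphi(x_3),$$
where $K$ makes every $r^\omega$ positive. We have $v^\top Cv\ge(1-\delta)\|v\|^2$ and $|v|^\top R|v|\le(\rho+\delta)\|v\|^2$. So (A2) holds with $\mu=1-\rho-2\delta>0$, and the boundary functions are convex. Their third derivatives are bounded, which gives (A1).

At the origin, $a=(1,0,0)^\top$ and $b=(1,0,1)^\top$, so $0\in P^\omega$. Since $D_2G^\omega(x)=[x_2,x_2]$, each $P^\omega$ lies in the plane $x_2=0$. Let $\tau\le\delta/4$. At $\tau z$, we have $r^\omega=K+\tau/\delta$, $b=(1,0,1)^\top$ and $R=\operatorname{diag}(\rho,0,0)$ for every $\omega$. This proves (a).

Suppose that no $\gamma>0$ makes (b) true for all small $\tau$. Then, along a sequence $\tau\to0$, there are four parallel steps $u^\omega$ such that
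$$G^\omega(\tau z+u^\omega)\preceq G^\omega(\tau z),\qquad\operatorname{dist}(\tau z+u^\omega,P^\omega)=o(\tau).$$
The second relation gives $u^\omega_2=-\varepsilon\tau+o(\tau)$. So the four steps point the same way, and the ratios of their lengths tend to one. Let $u$ be the shortest. By convexity, every $w\in[0,u]$ satisfies $G^\omega(\tau z+w)\preceq G^\omega(\tau z)$ for all four $\omega$.

If also $\|w\|\le\frac12$, then $\tau z+w\in[-1,1]^3$. Taking the worst $\omega$ gives
$$(1+\tau)w_1+\varepsilon\tau w_2+\tfrac\tau\delta w_3+\tfrac12\|w\|^2+\delta w_1w_3+|w_1|+\tfrac\rho2w_1^2+|w_3|\le0 .$$
Since $w_1+|w_1|\ge0$ and $\tau/\delta+\delta|w_1|\le\frac12$, we obtain
$$\tau w_1+\tfrac{1+\rho}2w_1^2+\varepsilon\tau w_2+\tfrac12w_2^2+\tfrac12|w_3|\le0.\tag{5}$$
This forces $\|w\|\le2(1+\varepsilon)\tau$. For small $\tau$, the segment $[0,u]$ thus contains no point of norm $\frac12$, and (5) holds for $w=u$.

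It follows that $u=O(\tau)$ and $u_3=O(\tau^2)$. Along a subsequence, $u/\tau$ and all $u^\omega/\tau$ converge to a vector $(\alpha,-\varepsilon,0)^\top$. By (5),
$$\alpha+\tfrac{1+\rho}2\alpha^2\le\tfrac12\varepsilon^2.\tag{6}$$

Near the origin, a point of $P^{(1,1)}$ satisfies $1+x_1+\delta x_3\le1+\rho x_1$. Some such point equals $\tau(\alpha,0,1/\delta)^\top+o(\tau)$. Hence $\alpha\le-1/(1-\rho)$. The left side of (6) is decreasing in $\alpha$ on this range, so it is at least
$$-\frac1{1-\rho}+\frac{1+\rho}{2(1-\rho)^2}=\frac{3\rho-1}{2(1-\rho)^2}>\frac{\varepsilon^2}2 .$$
This contradicts (6). ∎

Consider any rule that computes a direction from the current point and its data. Since there are only four problems, one of them satisfies the bound in (b) at a sequence of initial points tending to $0$. On that problem, no monotone step $x\mapsto x^+$ along this direction obeys a local estimate $\operatorname{dist}(x^+,P)=o(\operatorname{dist}(x,P))$.

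## 4 Newton Method

We now construct a method that matches these bounds. Throughout, $G\in\mathcal F(\kappa,\mu,L)$.

### 4.1 Computing Descent Direction

After a step $u$, the radius of the $i$-th gH-gradient is, up to second order, at least
$$w_i(u):=(b_i-R_i|u|)_+ .$$
We aim at a point that is critical even for these reduced radii. For fixed $x$, define
$$E_i(v,u):=a_i^\top v+w_i(u)^\top|v|+\tfrac12v^\top C_iv+\tfrac12u^\top C_iu,$$
$$S_x(u):=\operatorname*{argmin}_{v\in\mathbb R^n}\ \max_iE_i(v,u).$$
A *direction at $x$* is a fixed point of $S_x$. The last term of $E_i$ makes each objective receive a decrease proportional to its own curvature.

**Theorem 4.1.** *A direction exists at every $x$. For each direction $v$, there is a $\lambda\in\Delta$ such that*
$$|a_\lambda+C_\lambda v|\le w_\lambda(v),\tag{7}$$
$$\ell^i_x(v)\le-\underline q^i_x(v)\quad\text{for all }i.\tag{8}$$
*Moreover, $\mu\|v\|\le s(x)$, and $v=0$ if and only if $x\in P$.*

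*Proof.* We have $w_i\ge0$ and $v^\top C_iv\ge\mu\|v\|^2$. So $\max_iE_i(\cdot,u)$ is strongly convex, and $S_x$ is well defined. At $v=S_x(u)$, the optimality condition gives a $\lambda\in\Delta$, supported on the maximizing indices, with
$$|a_\lambda+C_\lambda v|\le w_\lambda(u),\qquad(a_\lambda+C_\lambda v)^\top v+w_\lambda(u)^\top|v|=0.\tag{9}$$
The equality yields $\mu\|v\|\le\max_i\|a_i\|$, so $S_x$ has bounded range. Its graph is closed because the $E_i$ are continuous. Hence $S_x$ is continuous, and Brouwer's theorem gives a fixed point.

At a fixed point, (9) gives (7) and $\sum_i\lambda_iE_i(v,v)=0$. Since $\lambda$ is supported on the maximizing indices, $\max_iE_i(v,v)=0$. From $w_i(v)\ge b_i-R_i|v|$, we get
$$\ell^i_x(v)+\underline q^i_x(v)\le E_i(v,v)\le0,$$
which is (8). By (1) and (A2), $\mu\|v\|\le s(x)$, so $v=0$ on $P$. Conversely, if $v=0$, then (7) says that $\lambda$ is a multiplier. ∎

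### 4.2 Step Length

Fix $M>L$. For a direction $v\ne0$, let $t$ be the largest number in $(0,1]$ such that
$$\overline g^i_x(tv)+\tfrac M3t^3\|v\|^3\le0\quad\text{for all }i.\tag{10}$$
It is found by solving $m$ scalar quadratic equations and needs no further evaluation of $G$.

**Theorem 4.2.** *The step length exists and satisfies*
$$t\ge\Big(\max\{1,\tfrac\kappa2\}+\tfrac{M\|v\|}{3\mu}\Big)^{-1},\qquad1-t\le\theta+\tfrac{M\|v\|}{3\mu}.\tag{11}$$
*The step $tv$ decreases every boundary function by at least $\frac{M-L}3t^3\|v\|^3$.*

*Proof.* For $t\in(0,1]$, (8) and (A2) bound the left side of (10) by
$$t\,\underline q^i_x(v)\Big(-1+\frac{t\kappa}2+\frac{tM\|v\|}{3\mu}\Big).$$
This proves existence and the first bound in (11). The second follows from $(A+e)^{-1}\ge A^{-1}-e$ for $A\ge1$ and $e\ge0$. The decrease follows from (10) and Lemma 2.2(c). ∎

**Algorithm 1.**

- **Step 1** (Initialization). Choose $x^0\in\mathbb R^n$ and $M>L$. Set $k:=0$.
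- **Step 2** (Data). Compute the gH-gradients and gH-Hessians at $x^k$.
- **Step 3** (Direction). Find a fixed point $v^k$ of $S_{x^k}$.
- **Step 4** (Stopping condition). If $v^k=0$, return $x^k$.
- **Step 5** (Step length). Compute $t_k$ from (10).
- **Step 6** (Update). Set $x^{k+1}:=x^k+t_kv^k$, increase $k$, and go to Step 2.

With any fixed selection rule in Step 3, this is a one-point descent method for $\mathcal F(\kappa,\mu,L)$. It does not use $\kappa$ or $\mu$.

## 5 Convergence Analysis

Both rates follow from one estimate, which tests the new gH-gradients with the old weights.

**Lemma 5.1.** *Let $v$ and $\lambda$ be as in Theorem 4.1. For $t\in[0,1]$, put $x^+:=x+tv$ and $p_i:=w_i(tv)-w_i(v)\ge0$. Then, for all $y$,*
$$\sum_i\lambda_i\ell^i_{x^+}(y)\ge-(1-t)v^\top C_\lambda y+p_\lambda^\top|y|-L\|v\|^2\|y\|.\tag{12}$$
*In particular,*
$$s(x^+)\le(1-t)\|C_\lambda\|\|v\|+L\|v\|^2.\tag{13}$$

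*Proof.* Lemma 2.2 and $b_i(x^+)\ge0$ give
$$a_\lambda(x^+)=(a_\lambda+C_\lambda v)-(1-t)C_\lambda v+\eta,\qquad b_\lambda(x^+)\ge w_\lambda(v)+p_\lambda-\zeta,$$
with $\|\eta\|,\|\zeta\|\le\frac L2\|v\|^2$. By (7), $(a_\lambda+C_\lambda v)^\top y+w_\lambda(v)^\top|y|\ge0$. This proves (12), and (1) then gives (13). ∎

**Theorem 5.1.** *Let $G\in\mathcal F(\kappa,\mu,L)$, $M>L$ and $x^0\in\mathbb R^n$. Algorithm 1 either stops at a Pareto critical point or generates a bounded infinite sequence with $\operatorname{dist}(x^k,P)\to0$. In the second case, the following statements hold.*

- *(i) If $\kappa\le2$, the sequence converges Q-quadratically to a point of $P$. Moreover, for each bounded set $X$ there is a constant $\Lambda_X$ such that every step from a point $x^k\in X$ satisfies*
$$\operatorname{dist}(x^{k+1},P)\le\Lambda_X\operatorname{dist}(x^k,P)^2 .$$
- *(ii) If $\kappa>2$ and some accumulation point $x^\star$ is regular, then $x^k\to x^\star$ and*
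$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le1-2/\kappa .$$

*Proof.* The iterates stay in a level set of the strongly convex function $c_1$, which is compact. By Theorem 4.1, the directions are bounded. By (11), the step lengths are bounded away from zero. Summing the decreases in Theorem 4.2 gives $\sum_k\|v^k\|^3<\infty$, so $v^k\to0$. Now (13) and Lemma 2.3 give $\operatorname{dist}(x^k,P)\to0$.

**Case (i).** Here $\theta=0$. By (11) and (13), $s(x^{k+1})\le\Lambda'\|v^k\|^2$ for $x^k$ in a bounded set, with a constant $\Lambda'$ depending on that set. Together with $\mu\|v^k\|\le s(x^k)$ and Lemma 2.3, this proves the distance estimate.

It also gives $\|v^{k+1}\|\le(\Lambda'/\mu)\|v^k\|^2$. Since $v^k\to0$, the steps are summable, and $x^k$ converges to some $x^\star\in P$ with $\|x^{k+1}-x^\star\|=O(\|v^k\|^2)$. Since $t_k\to1$, we also have $\|x^k-x^\star\|=(1+o(1))\|v^k\|$. The convergence is therefore Q-quadratic.

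**Case (ii).** Let $\lambda^\star$ be the multiplier at $x^\star$. Put $C^\star:=C_{\lambda^\star}(x^\star)$, $R^\star:=R_{\lambda^\star}(x^\star)$, and
$$B(v,y):=v^\top C^\star y-|v|^\top R^\star|y|,\qquad N(v):=B(v,v)^{1/2}\ge\sqrt\mu\,\|v\| .$$
Although $B$ is not bilinear, it satisfies
$$B(v,y)\le N(v)N(y).\tag{14}$$
Indeed, $R^\star$ is symmetric and entrywise nonnegative, and $\big||v|-|y|\big|\le|v-y|$. Hence
$$\begin{aligned}N(v)^2+N(y)^2-2B(v,y)&=(v-y)^\top C^\star(v-y)-(|v|-|y|)^\top R^\star(|v|-|y|)\\&\ge N(v-y)^2\ge0 .\end{aligned}$$
Scaling nonzero $v$ and $y$ so that $N(v)=N(y)=1$ gives (14).

Now let $x\to x^\star$ through noncritical points. Let $v$, $\lambda$, $t$ and $x^+$ describe any step of the algorithm from $x$, and let $v^+$ be any direction at $x^+$. Since $s(x)\to0$, we have $v\to0$ and $x^+\to x^\star$. By (7), every limit point of $\lambda$ is a multiplier at $x^\star$. Hence $\lambda\to\lambda^\star$.

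If $\lambda^\star_i>0$, regularity gives $b_i\ge R_i|v|$ for $x$ near $x^\star$, and so $p_i=(1-t)R_i|v|$. For the other indices we use $p_i\ge0$. Apply (8) at $x^+$ and then (12) with $y=v^+$:
$$\sum_i\lambda_i\underline q^i_{x^+}(v^+)\le(1-t)\Big(v^\top C_\lambda v^+-\sum_{i:\lambda^\star_i>0}\lambda_i|v|^\top R_i|v^+|\Big)+L\|v\|^2\|v^+\| .$$
By continuity of $C_i$ and $R_i$, this becomes
$$(1-o(1))N(v^+)^2\le(1-t)B(v,v^+)+o(1)\|v\|\|v^+\| .$$
Using (11) and (14), we conclude that $N(v^+)\le(\theta+o(1))N(v)$.

Fix $\theta'\in(\theta,1)$. Choose $\varrho>0$ such that $N(v^+)\le\theta'N(v)$ whenever $\|x-x^\star\|<\varrho$. Since $x^\star$ is an accumulation point and $v^k\to0$, some $k$ satisfies
$$\|x^k-x^\star\|+\frac{N(v^k)}{\sqrt\mu\,(1-\theta')}<\varrho .$$
By induction, all later iterates stay in this ball, and $N(v^{k+l})\le(\theta')^lN(v^k)$. So the sequence converges, necessarily to $x^\star$, with root factor at most $\theta'$. Letting $\theta'\downarrow\theta$ completes the proof. ∎

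On problem (3) with $x^0\in\Omega$, the limit is regular. Hence Theorem 3.1 shows that the factor in (ii) cannot be lowered by any one-point descent method, for any $n$ and $m$.

**Remark 5.1.** With $t=1$, estimate (13) gives $\mu\|v^+\|\le L\|v\|^2$ for every $\kappa$. Unit steps therefore converge quadratically near $P$, so the descent requirement is essential to the lower bounds. If $L=0$, one unit step reaches $P$. If also $\kappa\le2$, then (8) gives $\overline g^i_x(v)\le0$, and this step increases no boundary function.

## 6 Illustrative Examples

Take problem (3) with $n=m=1$ and $x\in\Omega$. The direction of Algorithm 1 is $v=-x$, and $t$ is the largest number in $(0,1]$ with $\kappa t/2+Mxt^2/3\le1$. Direct calculation gives the following comparison.

| $\kappa$ | Method of [1] | Algorithm 1 | Bound of Theorem 3.1 |
|---|---|---|---|
| $3/2$ | factor $1/3$ | finite termination | none |
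| $2$ | factor $1/2$ | $x^{k+1}\le\frac M3(x^k)^2$ | none |
| $3$ | factor $2/3$ | factor tends to $1/3$ | $1/3$ |
| $5$ | factor $4/5$ | factor tends to $3/5$ | $3/5$ |

The test problems of [1] fall on both sides of the threshold. Problem I-BK1 has $\kappa=5$, while I-MHHM2 has $\kappa=2$ and $L=0$. On the latter, viewed as an unconstrained problem, one unit step along our direction reaches a Pareto critical point from any initial point without increasing an objective. Between 2 and 9 iterations are reported for it in [1, Table 3].

## 7 Conclusion and Future Directions

We have shown that the superlinear rate hoped for in [1] fails for that method, even on quadratic problems (Proposition 3.1). On the class $\mathcal F(\kappa,1,L)$, a one-point descent method with guaranteed superlinear convergence exists if and only if $\kappa\le2$ (Theorems 3.1 and 5.1). Above this threshold, the best guaranteed factor at regular limit points is exactly $1-2/\kappa$.

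Three questions remain. First, we have not determined the best factor at nonregular limit points for $\kappa>2$. Second, each evaluation of $S_x$ is a convex program like the subproblem of [1], but we have not bounded the cost of finding a fixed point. Third, our bound for methods with memory is proved only for $n=1$, and Theorem 3.2 concerns a single step. The best multistep rate of methods that combine memory with trial evaluations is not settled here.
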